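# Synthesis of Sound Negotiations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a negotiation game the negotiation is given, and a coalition looks for a way to play it. We study the case in which the negotiation itself is the unknown. The input lists the kinds of atomic negotiations that the agents may hold, together with a regular specification that is trace-closed, that is, insensitive to the order of concurrent steps. We prove that it is decidable whether some *sound deterministic* negotiation satisfies the specification on all fair executions, whatever outcomes the environment selects. There is no restriction on the number of agents, on who may communicate with whom, or on the size of the solution. For LTL the problem is 2EXPTIME-complete, as it is for a single agent. It becomes undecidable if soundness is dropped, if determinism is relaxed to weak determinism, or if the specification need not be trace-closed. We also show that it is PSPACE-complete to decide whether an arbitrary negotiation arena can be refined into a sound deterministic negotiation that always terminates.

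## 1 Introduction

Negotiations were proposed by Esparza and Desel [4, 5] as a model of concurrent systems. Groups of agents meet in *atoms*, and the outcome of an atom tells each participant where it may go next. Hoffmann [13] studied games on this model. He showed that deciding whether a coalition can force termination is EXPTIME-complete, even for negotiations that are deterministic or sound, but polynomial for those that are both. In the last case a winning strategy simply deletes outcomes, so it is again a sound deterministic negotiation.

A strategy of this form is a distributed program. Each agent only keeps track of its own next atom, no agent can be blocked forever without a way out, and many properties of the program can be analyzed in polynomial time [6]. But the result of [13] needs a sound deterministic negotiation to start from. A designer who has only requirements, or a faulty draft, faces an earlier question: does *any* sound deterministic negotiation do the job?

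This is Church's synthesis problem with negotiations as programs. Its usual distributed versions are undecidable, both when agents see only their own history [20] and when they exchange everything they know [12]. We first show that asking for a deterministic negotiation, or for a sound and weakly deterministic one, does not help.

Our main result is that soundness and determinism together do. For trace-closed specifications, given in LTL or by Büchi automata, the existence of a sound deterministic solution is decidable in doubly exponential time over every architecture. For LTL this is optimal. Moreover, if there is a solution with infinitely many atoms, then there is one of doubly exponential size. Thus the two conditions that separate EXPTIME from PTIME in [13] separate undecidability from decidability when they are imposed on the solution.

The proof shows that sound deterministic negotiations have exactly the behaviors of certain nested rewriting systems, which we call *plans*. The parts of a plan can be replaced independently without losing soundness. We assign finite summaries to these parts and compute all achievable summaries by induction on the set of participating agents. The summaries must account for agents that leave a part which never terminates and go on to meet other agents.

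Decidability comes from restricting the solutions. In a deterministic negotiation the parties must agree in advance on the atom in which they meet, and in a sound one termination must always remain possible. A negative answer therefore does not exclude controllers of other kinds.

**Related work.** Most decidability results in distributed synthesis restrict the architecture or the plant. In the synchronous setting one must exclude information forks [7]. With causal memory, decidable classes include series-parallel systems [9], connectedly communicating systems [17], decomposable games [11], tree architectures [10] and, recently, tree-like architectures [14]. The complexity is already nonelementary on trees [10].

The closest result to ours is by Madhusudan and Thiagarajan [16], who also restrict the controllers and assume trace-closed specifications. Their controllers commit to one set of partners at a time and are *clocked*: apart from the current state of the plant, they see only the length of the local history. Negotiations may remember outcomes, and the amount of memory is not bounded in the input as it is in bounded synthesis [8]. Muscholl and Walukiewicz [19] learn a sound deterministic negotiation whose exact language is fixed beforehand, whereas a specification leaves the language to be chosen.

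Lemma 5.3 and the exits used below are versions of the unique maximal configurations of Esparza, Muscholl and Walukiewicz [6], who use them to analyze a given finite negotiation. We give a short proof based on the attractor of [13], cover infinite negotiations and infinite executions, and prove the converse construction that synthesis requires. Plans are a special kind of partially commutative context-free process [2]. Searching over program syntax with tree automata was proposed for sequential programs by Madhusudan [15]. Our undecidability proofs adapt ideas of Gimbert [12] and of Pnueli and Rosner [20].

## 2 Negotiations: Syntax and Semantics

**Atoms and negotiations.** Let $A$ be a finite set of agents. An *atom* $n$ has a nonempty set $P_n\subseteq A$ of *parties* and a finite nonempty set $R_n$ of *outcomes*. A *negotiation* $(N,n_0,n_f,\mathcal X)$ consists of a set of atoms, an initial and a final atom in which all agents take part, and a transition function. For $n\ne n_f$, $a\in P_n$ and $r\in R_n$, the value $\mathcal X(n,a,r)$ is a nonempty set of atoms having $a$ as a party. For $n=n_f$ it is empty. The set $N$ is finite unless we say otherwise.

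**Semantics.** A *marking* $x$ gives each agent $a$ a set $x(a)$ of atoms, initially $\{n_0\}$. It *enables* $n$ if $n\in x(a)$ for all $a\in P_n$. Then $(n,r)$ can *occur* for any $r\in R_n$, which replaces $x(a)$ by $\mathcal X(n,a,r)$ for all $a\in P_n$.

A *play* is a finite or infinite occurrence sequence from the initial marking that is fair: whenever an atom is enabled, one of its parties takes part in a subsequent step. In particular, a finite play ends in a marking that enables nothing. Every finite occurrence sequence extends to a play by serving the agents in round-robin order, and the outcomes can be chosen freely along the way.

**Soundness and determinism.** A negotiation is *sound* if each atom can become enabled and each finite occurrence sequence from the initial marking is a prefix of one that ends with $n_f$.

An agent $a$ is *deterministic* if all sets $\mathcal X(n,a,r)$ with $n\neq n_f$ are singletons, which we identify with their elements. A negotiation is *deterministic* if every agent is. It is *weakly deterministic* if the atoms in each set $\mathcal X(n,a,r)$ have a common deterministic party. In a deterministic negotiation, fairness means that every enabled atom eventually occurs.

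## 3 Protocols and Specifications

**Definition 3.1.** An *interface* consists of a set $A$ of agents, a finite alphabet $\Sigma$ in which each letter has a nonempty set of parties, and a set of *templates*. A template is a nonempty set of letters with the same parties.

A *protocol* over the interface is a negotiation in which $n_0$ and $n_f$ are distinct and have one outcome each, and no transition leads to $n_0$. All other atoms are called *inner*. The outcomes of an inner atom must form a template, and its parties must be the parties of that template.

The designer may use any number of copies of each template and connect them freely. The environment selects the outcomes and the schedule. A choice of the designer is thus a choice between templates, and a choice of the environment is a choice within a template.

The *word* of a play is its sequence of outcomes of inner atoms. The *projection* of a word on an agent keeps the letters having that agent as a party. We write $u\equiv v$ if the finite or infinite words $u$ and $v$ have the same projection on every agent. A language is *trace-closed* if it is a union of classes of $\equiv$.

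**Definition 3.2.** A *specification* is a trace-closed set $L$ of finite and infinite words over $\Sigma$. It is given by an LTL formula or a nondeterministic Büchi automaton over $\Sigma\cup\{\#\}$, where a finite word $u$ is read as $u\#^\omega$. A protocol *satisfies* $L$ if the word of every play belongs to $L$. The *synthesis problem* for a class of protocols asks, given an interface and a specification, whether some protocol in the class satisfies it.

Trace closure is a promise on the input. It holds, for instance, for every Boolean combination of properties of the projections.

Consider a Daughter who asks her Father for permission to go out, using the template $\{\mathit{yes},\mathit{no}\}$. A template $\{\mathit{drive}\}$ has Daughter and Mother as parties. No sound deterministic protocol satisfies $\{\mathit{yes}\ \mathit{drive},\ \mathit{no}\}$, because Mother cannot know which atom to wait for.

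Now add a template $\{\mathit{tellYes},\mathit{tellNo}\}$ for Daughter and Mother. Let the specification consist of $\mathit{yes}\ \mathit{tellYes}\ \mathit{drive}$, of $\mathit{no}\ \mathit{tellNo}$, and of all words that begin with an answer followed by a false report. This is satisfiable: ask, report, and drive after *tellYes*. Finite internal states of agents and guarded outcomes can be modeled in the same way, by accepting all words that contradict the guards.

## 4 The Synthesis Problem

We begin by showing that none of the hypotheses of the main theorem can be omitted. Without soundness, a deadlock can reveal that two agents are waiting for different atoms. We combine this test with the idea from [12] of probing two consecutive positions of a sequence in parallel.

**Theorem 4.1.** *The synthesis problem for deterministic protocols is undecidable, even with ten agents.*

*Proof.* Let $(u_j,v_j)_{j\in J}$ be an instance of Post's correspondence problem, with nonempty words over $\Gamma$. There are two *channels*, with disjoint sets of symbols $J\cup\{\dashv_1\}$ and $\Gamma\cup\{\dashv_2\}$. The agents form two *sides*. Each side has a leader and, for each channel, an odd and an even *scout*. The templates are:

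- for each scout and each symbol of its channel, a singleton in which the leader of its side *sends* it the symbol;
- for each scout, a private copy of $\{\mathit{stay},\mathit{leave}\}$;
- for each channel and parity, a singleton *test* between the two corresponding scouts.

The specification requires the following.

1. The word is finite. On each channel, each leader addresses its scouts alternately, starting with the odd one. The projection on each scout has the form
$$(\mathit{send}\ \mathit{stay})^*(\varepsilon+\mathit{send}\ \mathit{leave}+\mathit{send}\ \mathit{leave}\ \mathit{test}).$$
2. If nobody leaves, the first leader sends a sequence $j_1u_{j_1}\cdots j_ku_{j_k}\dashv_1\dashv_2$ with $k\ge1$. The second sends a sequence of the same form built from the words $v_j$, possibly with other indices.
3. If two scouts test, the last symbols they received are equal.
4. If both odd scouts of a channel leave after their first symbol, they test.
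5. Suppose that all four scouts of a channel leave, and that both leaders sent their last symbol on it to scouts of the same parity. If the two scouts of the other parity test, then so do these two.

These are regular conditions on the projections, so they define a specification.

Suppose that the instance has a solution. Let each leader send the corresponding sequence, with a separate atom for each symbol. The scout that receives the $i$-th symbol of a channel moves to a private atom. From there, *stay* leads to its next send atom, and *leave* leads to a test atom that depends only on the channel and on $i$. An agent with nothing left to do moves to $n_f$.

Conditions 1–4 clearly hold. If a scout leaves at position $i$, its leader cannot send symbol $i+2$ of that channel. Hence in condition 5 the scouts leave at positions $i,i+1$ on one side and $i',i'+1$ on the other. The earlier ones test only if $i=i'$, and then the later ones test too.

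Conversely, let a deterministic protocol satisfy the specification. Take a play $\pi$ in which *stay* is always chosen, and fix a channel. Call a position $i$, present on both sides, *linked* if choosing *leave* after the $i$-th symbol of $\pi$ would lead the two receiving scouts to the same test atom. The position of an agent depends only on its own projection. By fairness and condition 1, in any play in which these two scouts follow $\pi$ and then leave at $i$, they test if and only if $i$ is linked.

The two sides do not interact in $\pi$. We can therefore follow $\pi$ on each side up to symbol $i$, let its receiver leave, and extend the sequence to a play. Conditions 4 and 3 show that position 1 is linked and that linked positions carry equal symbols.

If position $i+1$ is present on both sides, we can also follow $\pi$ up to symbol $i+1$ and let the receivers of both $i$ and $i+1$ leave. This is possible because the receiver of $i$ is not needed again before $i+2$. By condition 5, if $i$ is linked then so is $i+1$.

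So on each channel one of the two sequences is a prefix of the other, and the end markers make them equal. Condition 2 now gives a solution of the instance. ∎

**Theorem 4.2.** *The synthesis problem for sound weakly deterministic protocols is undecidable, even with three agents. If specifications need not be trace-closed, it is undecidable for sound deterministic protocols with two agents.*

*Proof.* Let $M$ be a deterministic Turing machine whose initial state is not halting. There are agents $a,b,c$. Each of $a$ and $b$ has a private template $\{0,1\}$, and a private singleton for each symbol used to write configurations of $M$. There are also singletons $t_a$ and $t_b$, called *ticks*, with parties $\{a,c\}$ and $\{b,c\}$.

The specification requires that, for some $\ell$, the projection on $c$ is $(t_at_b)^\ell$, and that each of $a,b$ performs $\ell$ private letters, each followed by its tick. The private letters of $a$ and $b$ must spell $sw$ and $s'w'$, where $s,s'\in\{0,1\}^m$ for some $m\geq1$ and $w,w'$ are configurations. Further:

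1. if $s=s'$, then $w=w'$;
2. if $s=1^i0^{m-i}$ and $s'=1^{i+1}0^{m-i-1}$, then $w'$ is the successor of $w$;
3. if $s=0^m$, then $w$ is initial with blank tape, and if $s=1^m$, then $w$ is halting.

This language is trace-closed. It is regular because the ticks keep $a$ and $b$ within two private letters of each other.

Suppose that $M$ halts, with computation $w_0,\dots,w_m$ padded to a common length. Give each of $a,b$ a finite tree of atoms that reads $m$ bits and then writes $w_i$, where $i$ is the number of ones. After the $k$-th tick of $a$, let $c$ be ready for all atoms that are a $k$-th tick of $b$. Treat the ticks of $a$ likewise, and send all agents to $n_f$ at the end. This protocol is sound and weakly deterministic, and it satisfies the specification.

Conversely, take any such protocol. Both $a$ and $b$ are the only party of some reachable atom, so both are deterministic. Supply them with infinite bit streams $\beta$ and $\beta'$. The resulting play is finite, so by soundness it ends with $n_f$. All templates other than $\{0,1\}$ are singletons, so the projection on $a$ depends only on $\beta$, and that on $b$ only on $\beta'$. Hence $m$ is the same for all streams. By conditions 1–3, the answers of $a$ to the streams $1^i0^\omega$, for $0\le i\le m$, form a halting computation.

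For the second statement, remove $c$ and the ticks. Let $\Sigma_a,\Sigma_b$ be the private alphabets. Require that the word is finite and that, if it lies in $(\Sigma_a\Sigma_b)^*(\Sigma_a^*+\Sigma_b^*)$, then it lies in $(\Sigma_a\Sigma_b)^*$ and its private letters satisfy the conditions above. Any two finite projections have an interleaving of the first form, so the same argument applies. ∎

## 5 Synthesis of Sound Deterministic Negotiations

**Theorem 5.1.** *The synthesis problem for sound deterministic protocols and trace-closed specifications is in 2EXPTIME. It is 2EXPTIME-complete for LTL. If some finite or infinite sound deterministic protocol satisfies the specification, then a finite one can be constructed in doubly exponential time.*

The proof occupies the rest of this section.

### 5.1 Plans

**Definition 5.2.** A *plan* has a possibly infinite set of *items*. Each item $v$ has a template $R_v$, with parties $P_v$. An *agenda* is a finite sequence of items. The plan specifies an initial agenda $W_0$ and, for each item $v$ and $r\in R_v$, an agenda
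$$w(v,r)=\mathrm{body}(v,r)\,\mathrm{cont}(v,r).$$
The parties of each item in the *body* form a proper subset of $P_v$. The *continuation* is either empty or a single item with parties $P_v$.

An occurrence of an item in an agenda is *enabled* if no earlier item shares a party with it. An enabled occurrence can be rewritten:
$$U\,v\,U'\xrightarrow{r}U\,w(v,r)\,U'.$$
We require that every item can be rewritten to the empty agenda $\varepsilon$ in finitely many steps.

A *run* of an agenda is a rewriting sequence from it in which every occurrence that becomes enabled is eventually rewritten. Finite runs therefore end in $\varepsilon$. A plan and a protocol are *equivalent* if the runs of $W_0$ and the plays of the protocol have the same words.

Fix a sound deterministic protocol, possibly infinite. We consider the markings between the occurrences of $n_0$ and $n_f$. Let $x_{\rm in}$ be the first of them, and let $x_{\rm out}$ be the marking with all agents at $n_f$.

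We use the attractor of [13], with all atoms given to one player. Put $\mathcal A_0=\{n_f\}$. Obtain $\mathcal A_{k+1}$ by adding to $\mathcal A_k$ the inner atoms with an outcome that sends all parties into $\mathcal A_k$. The *rank* of $n$ is the least $k$ with $n\in\mathcal A_k$. Every inner atom occurs in a finite sequence leading to $x_{\rm out}$, and backward induction along that sequence shows that it has a rank.

For each inner atom $n$, choose an outcome $\alpha(n)$ that sends all parties to atoms of smaller rank. An *$\alpha$-sequence* is an occurrence sequence that uses only these outcomes. Each step decreases the sum of the ranks of the agents' positions, so $\alpha$-sequences are finite. By soundness, a maximal one from a reachable marking ends in $x_{\rm out}$.

Call a marking *$D$-stable* if it enables no inner atom whose parties all lie in $D$.

**Lemma 5.3** (cf. [6])**.** *Two reachable $D$-stable markings that agree outside $D$ are equal.*

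*Proof.* Write $n\to n'$ if $n'=\mathcal X(n,a,\alpha(n))$ for some $a$. For a reachable marking $y$, let $F(y)$ be the set of inner atoms reachable under $\to^*$ from the atoms $y(a)$.

Take a maximal $\alpha$-sequence from $y$. It brings every agent to $n_f$, so the atoms occurring in it are exactly those of $F(y)$. Each agent visits its atoms in strictly decreasing order of rank. Hence $y(a)$ is the atom of largest rank in $F(y)$ with party $a$, or $n_f$ if there is none. Thus $F(y)$ determines $y$.

Each atom of the sequence is enabled at $y$ or is a $\to$-successor of an earlier one. So all of $F(y)$ is reachable under $\to^*$ from inner atoms enabled at $y$.

Let $y,z$ be as in the statement. An inner atom enabled at $y$ has a party $b\notin D$, so it equals $y(b)=z(b)$. Therefore $F(y)\subseteq F(z)$. By symmetry $F(y)=F(z)$, and so $y=z$. ∎

**Theorem 5.4.**

(a) *Every sound deterministic protocol, finite or infinite, has an equivalent plan.*

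(b) *Every plan has an equivalent sound deterministic protocol, possibly infinite. If $W_0$ and the agendas $w(v,r)$ have finite total length $s$, the protocol has at most $(s+1)^{|A|+1}+1$ atoms.*

*Proof.* (a) The items are the inner atoms. For each inner atom $n$, place all its parties at $n$ and fix a maximal $\alpha$-sequence of atoms with parties in $P_n$. This sequence is nonempty. Let the *exit* $e_n:P_n\to N$ give the positions at its end.

If $x$ enables $n$, a *jump* $x\overset{n}{\Rightarrow}x'$ moves the parties of $n$ to $e_n$ and leaves the other agents in place. A jump abbreviates the fixed $\alpha$-sequence, so it preserves reachability, and $x'$ is $P_n$-stable.

To define $w(n,r)$, take a reachable marking $x$ that enables $n$, and let $(n,r)$ occur. Then perform jumps of atoms with parties in $P_n$ for as long as possible. This stops because $\alpha$-sequences are finite. Let $w(n,r)$ list the atoms used. The marking reached is $P_n$-stable and agrees with $x$ outside $P_n$, so Lemma 5.3 gives
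$$x\xrightarrow{(n,r)}y\quad\text{and}\quad x\overset{n}{\Rightarrow}x'\qquad\text{imply}\qquad y\overset{w(n,r)}{\Longrightarrow}x'. \tag{1}$$
Only agents of $P_n$ are involved, so (1) holds for every $x$ that enables $n$.

A jump of an atom with parties $P_n$ produces a $P_n$-stable marking, so such an atom can only be last in $w(n,r)$. All atoms in $w(n,\alpha(n))$ have smaller rank than $n$, so by induction every item can be rewritten to $\varepsilon$. Finally, let $W_0$ list a maximal sequence of jumps from $x_{\rm in}$; it ends in $x_{\rm out}$. We have defined a plan.

Relate $x$ to $W$ if $x\overset{W}{\Rightarrow}x_{\rm out}$. In that case $x(a)$ is the first item of $W$ with party $a$, or $n_f$ if there is none. Hence $x$ enables an inner atom $n$ exactly when $W=UnU'$ with no party of $n$ in $U$. The jumps of $U$ then commute with $(n,r)$. By (1), the marking after $(n,r)$ is related to $U\,w(n,r)\,U'$. The relation is thus a bisimulation that matches enabled atoms with enabled occurrences, and so it matches plays with runs.

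(b) We use agendas as atoms. A nonempty agenda $vW$ has template $R_v$, and $\varepsilon$ is the final atom. Let $W{\downarrow}a$ be the longest suffix of $W$ whose first item has party $a$, or $\varepsilon$ if there is none. A new initial atom sends each agent $a$ to $W_0{\downarrow}a$, and
$$\mathcal X(vW,a,r)=\big(w(v,r)\,W\big){\downarrow}a .$$
We keep only the atoms that can be reached from the initial one along transitions.

During rewriting, give each occurrence a *name*. An occurrence in $W_0$ is named by the suffix of $W_0$ that starts with it. When an occurrence named $vW$ is rewritten, each new occurrence is named by the suffix of $w(v,r)W$ that starts with it. Other names do not change. Let the protocol execute the atom $vW$ at this step. The following statements are invariant, where a missing occurrence has name $\varepsilon$:

- each agent $a$ is at the name of the first occurrence with party $a$;
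- if an occurrence is named $vW$ and $a\in P_v$, then $W{\downarrow}a$ is the name of the next occurrence with party $a$.

Indeed, rewriting an enabled occurrence of $v$ changes nothing for $a\notin P_v$. For $a\in P_v$, it replaces the first occurrence with party $a$ by the occurrences with party $a$ in $w(v,r)$. Their names are linked to each other, and to $W{\downarrow}a$, as required.

By the first statement, the name of an enabled occurrence is an enabled atom. Conversely, suppose that $vW$ is enabled. For each $a\in P_v$, the first occurrence with party $a$ has this name, and so has parties $P_v$. These occurrences therefore coincide, and this occurrence is enabled. So plays and runs correspond.

Every agenda can be rewritten to $\varepsilon$, so the protocol can always terminate. In particular, an atom reached by some agent can later occur. By induction along transitions, every atom we kept can occur. The protocol is therefore sound.

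To count the atoms, we claim that each non-initial atom has the form $s_j\cdots s_1s_0$. Here $s_0$ is a suffix of $W_0$, each other $s_i$ is a suffix of some $w(v_i,r_i)$, and $P_{v_1}\supsetneq\dots\supsetneq P_{v_j}$. Taking suffixes preserves this form. Suppose that the first item $v$ lies in $s_j$ and is replaced by $w(v,r)$. If $j=0$ or $P_v\subsetneq P_{v_j}$, this adds a new segment. Otherwise $v$ is a continuation, so $s_j=v$ and the segment is replaced. This proves the claim, and $j\le|A|$ gives the bound. ∎

### 5.2 Summaries

A *monitor* is a finite transition system over $\Sigma\cup\{\#\}$ with states $Q$, together with a set $Z\subseteq Q^4$. Let $f=(f_0,f_1,\dots)$ be a sequence of finite words. A tuple $(p,p',q,q')$ *fits* $f$ if $p\xrightarrow{f_0}p'$ and $q\xrightarrow{f_i}q'$ for all $i\ge1$. We call $f$ *uniform* if $f_1,f_2,\dots$ all induce the same relation on $Q$.

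**Lemma 5.5.** *From a specification one can compute in exponential time a monitor such that, whenever $f_1,f_2,\dots$ are nonempty:*

(a) *if a tuple of $Z$ fits $f$, then $f_0f_1\cdots$ violates the specification;*

(b) *if $f$ is uniform and $f_0f_1\cdots$ violates the specification, then a tuple of $Z$ fits $f$.*

*Proof.* For a Büchi automaton, the *profile* of a word records which pairs of states it connects, and which pairs it connects through an accepting state. Let $Q$ be the monoid of profiles, with letters acting by right multiplication. Acceptance of $f_0f_1\cdots$ depends only on the profiles of the $f_i$. Let $Z$ contain $(1,e,1,e')$ if $uv^\omega$ is rejected for words $u$ and $v\neq\varepsilon$ with profiles $e$ and $e'$. Both claims follow.

For an LTL formula $\varphi$, take the standard tableau for $\neg\varphi$ [22]. It is a generalized Büchi automaton of exponential size with linearly many acceptance sets. On every model of $\neg\varphi$, labeling each position with the subformulas true there gives an accepting run. Let a state of the monitor be a tableau state together with the collection of acceptance sets visited so far. Let $Z$ consist of all tuples
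$$\big((t_0,\emptyset),\ (t,J),\ (t,\emptyset),\ (t,\mathrm{all})\big)$$
with $t_0$ initial. Claim (a) is immediate.

For (b), uniformity lets us replace every $f_i$ with $i\geq1$ by $f_1$ in an accepting run. So $f_0f_1^\omega$ satisfies $\neg\varphi$. Its labeling by true subformulas is the same on every copy of $f_1$. Hence $f_0$ leads from an initial state to some $t$, and $f_1$ leads from $t$ to $t$ through all acceptance sets. By uniformity, so does every $f_i$ with $i\ge1$. ∎

Fix this monitor and a plan. The set of agents that appear in an agenda cannot grow under rewriting. The *residue* of a run is the set of agents that appear in all its agendas. It is empty exactly when the run is finite.

A *staging* of a run with residue $H$ is a sequence $f$ of finite words such that:

- $f_0f_1\cdots$ is equivalent under $\equiv$ to the word of the run;
- for $i\geq1$, the word $f_i$ involves only agents of $H$, and it is nonempty if $H\ne\emptyset$.

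Let $K=Q^4\times2^A$. We define the *summary* $S(W)\subseteq K$ of an agenda by induction on the largest number of parties of its items, and then on its length. Put
$$S(\varepsilon)=\{(p,p,q,q,\emptyset):p,q\in Q\},\qquad S(Wv)=S(W)\otimes_{P_v}S(v).$$
Here $T\otimes_D T'$ consists of the following tuples, for each $(p,p',q,q',H)\in T$:

- if $H\cap D\ne\emptyset$, the tuple $(p,p',q,q',H\cup D)$;
- if $H\cap D=\emptyset$, all tuples $(p,p'',q,q'',H\cup H')$ with $(p',p'',q',q'',H')\in T'$.

It remains to define $S(v)$ for an item with parties $D$. A *path* from $v$ is a sequence $(v_1,r_1)(v_2,r_2)\cdots$ with $v_1=v$, $r_i\in R_{v_i}$ and $v_{i+1}=\mathrm{cont}(v_i,r_i)$. Along a path, put $T_i=S(\mathrm{body}(v_i,r_i))$ and
$$\begin{aligned}
T_i^+&=\{(p,p',q,q',H): p\xrightarrow{r_i}p''\text{ and }(p'',p',q,q',H)\in T_i\text{ for some }p''\},\\
E_i&=\{(p,p'):(p,p',q,q',\emptyset)\in T_i^+\text{ for some }q,q'\}.
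\end{aligned}$$
Products of the $E_i$ denote composition of relations. The set $S(v)$ consists of the tuples given by two rules.

**(fin)** Take a path of length $k\ge1$, a pair $(p,p'')\in E_1\cdots E_{k-1}$ and a tuple $(p'',p',q,q',H)\in T_k^+$. If $\mathrm{cont}(v_k,r_k)$ is empty, include $(p,p',q,q',H)$. If it is nonempty and $H\ne\emptyset$, include $(p,p',q,q',D)$.

**(inf)** Take an infinite path and indices $0\le k_0<k_1<\cdots$. If $(p,p')\in E_1\cdots E_{k_0}$ and $(q,q')\in E_{k_{j-1}+1}\cdots E_{k_j}$ for all $j\ge1$, include $(p,p',q,q',D)$.

**Lemma 5.6.** *Let $W$ be an agenda of a finite or infinite plan.*

(a) *If $(\tau,H)\in S(W)$, then $\tau$ fits a staging of some run of $W$ with residue $H$.*

(b) *Every run of $W$ with residue $H$ has a uniform staging such that $(\tau,H)\in S(W)$ for all $\tau$ that fit it.*

*Proof.* We follow the induction that defines $S$. The empty agenda is trivial.

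*An agenda $Wv$.* In a run of $Wv$, the steps applied to descendants of $W$ form a run $\rho$ of $W$. Let $H$ be its residue.

If $H\cap P_v\ne\emptyset$, then $v$ is never enabled and the residue of the whole run is $H\cup P_v$. Every such $\rho$ gives a run of $Wv$, and a staging of $\rho$ is a staging of that run. This matches the first clause of $\otimes$.

If $H\cap P_v=\emptyset$, then $v$ eventually becomes enabled, and from then on the descendants of $W$ involve no agent of $P_v$. The descendants of $v$ perform a run $\rho'$ of $v$, say with residue $H'$. The whole run has residue $H\cup H'$, and each agent sees its letters of $\rho$ followed by its letters of $\rho'$. Every such pair $\rho,\rho'$ arises in this way: follow $\rho$ until $v$ is enabled, and then alternate between the two.

Let $f$ and $g$ be stagings of $\rho$ and $\rho'$. Then $(f_0g_0,f_1g_1,\dots)$ is a staging of the whole run, because agents of $P_v$ do not appear in $f_1,f_2,\dots$ and other agents do not appear in $g$. If $(p,p',q,q')$ fits $f$ and $(p',p'',q',q'')$ fits $g$, then $(p,p'',q,q'')$ fits this staging. This proves (a).

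For (b), take $f$ and $g$ from the induction hypothesis. The combined staging is uniform. If $(p,p'',q,q'')$ fits it, choose $p',q'$ with
$$p\xrightarrow{f_0}p'\xrightarrow{g_0}p'',\qquad q\xrightarrow{f_1}q'\xrightarrow{g_1}q''.$$
By uniformity the same $q'$ works for all $i\geq1$, so the second clause of $\otimes$ applies.

*An item $v$ with parties $D$.* A continuation has all agents of $D$ as parties, so it becomes enabled exactly when the body before it has disappeared. The runs of $v$ are therefore obtained by following a path and executing a run of the $i$-th body after $r_i$. There are two possibilities.

- The path is infinite and all runs of bodies are finite. The residue is $D$.
- The path has length $k$, the first $k-1$ runs of bodies are finite, and the last has residue $H$. Either the last continuation is empty and the residue is $H$, or it is nonempty, $H\neq\emptyset$, and the residue is $D$.

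A staging of a finite run of the $i$-th body has the form $(u_i,\varepsilon,\varepsilon,\dots)$. By hypothesis (a), each pair in $E_i$ is connected by $r_iu_i$ for some such run and staging. By hypothesis (b), each such run has a staging for which all pairs connected by $r_iu_i$ belong to $E_i$.

For a finite path, let $g$ be the staging of the last body's run given by the induction hypothesis. Then
$$(r_1u_1\cdots r_{k-1}u_{k-1}r_kg_0,\ g_1,\ g_2,\dots)$$
is a staging of the whole run, and both claims follow from rule (fin).

For an infinite path, cutting $r_1u_1r_2u_2\cdots$ after blocks $k_0<k_1<\cdots$ gives a staging. This proves (a) for rule (inf). For (b), color each pair $i<j$ by the relation that $r_{i+1}u_{i+1}\cdots r_ju_j$ induces on $Q$. Ramsey's theorem gives indices for which the staging is uniform, and rule (inf) includes every tuple that fits it. ∎

Call $(p,p',q,q',H)$ *bad* if either $H\ne\emptyset$ and $(p,p',q,q')\in Z$, or $H=\emptyset$ and $(p,p',t,t')\in Z$ for some transition $t\xrightarrow{\#}t'$.

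**Corollary 5.7.** *All runs of $W_0$ satisfy the specification if and only if $S(W_0)$ contains no bad tuple.*

*Proof.* By trace closure, a run with staging $f$ satisfies the specification exactly when $f_0f_1\cdots$ does. Combine Lemma 5.6 with Lemma 5.5, applied to $f$ for infinite runs and to $(f_0,\#,\#,\dots)$ for finite ones. ∎

### 5.3 The algorithm

We use the following consequence of [18] and [3]. Given an alternating co-Büchi automaton with $k$ states on $d$-ary infinite trees, one can decide emptiness and, if the language is nonempty, compute a finite graph that unfolds to an accepted tree. The time needed is $2^{\mathrm{poly}(k,d)}$ times a polynomial in the size of the alphabet and the transition table.

*Proof of Theorem 5.1.* For nonempty $D\subseteq A$, let $\mathrm{Real}(D)$ consist of all sets $T\subseteq K$ such that $S(v)\subseteq T$ for some item $v$ with parties $D$, in some finite or infinite plan. We call $v$ a *witness* for $T$.

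Let $\mathrm{Seq}(D)$ be the least family that contains $S(\varepsilon)$ and is closed under
$$T\mapsto T\otimes_{D'}T'\qquad\text{for }\emptyset\ne D'\subsetneq D\text{ and }T'\in\mathrm{Real}(D').$$
Define $\mathrm{Seq}(\top)$ in the same way, allowing all nonempty $D'\subseteq A$.

The summary of every body of an item with parties $D$ belongs to $\mathrm{Seq}(D)$. Conversely, $\otimes$ is monotone, and the items of different plans can be collected into one plan. So, given any choice of witnesses for the smaller sets $D'$, each $T\in\mathrm{Seq}(D)$ includes the summary of an agenda $W_T$ made of at most $2^{|K|}$ of these witnesses. The same holds for $\mathrm{Seq}(\top)$ and arbitrary agendas.

We compute $\mathrm{Real}(D)$, with witnesses in finite plans, by induction on $|D|$. The induction hypothesis provides $\mathrm{Seq}(D)$ and the agendas $W_T$. Fix a candidate $T^*\subseteq K$.

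Consider infinite trees with directions $\Sigma$. Each node has a label $(R,C,(T_r)_{r\in R})$, where $R$ is a template with parties $D$, $C\subseteq R$, and $T_r\in\mathrm{Seq}(D)$. The root is *active*, and so is the $r$-child of an active node if $r\in C$. Rules (fin) and (inf) apply to such a tree if we read $T_r$ as the summary of the body for $r$, and $C$ as the set of outcomes with nonempty continuation. Call the tree *good* if:

1. all tuples that the rules derive for the root belong to $T^*$;
2. every active node has an active descendant, possibly itself, with $C\ne R$.

We claim that $T^*\in\mathrm{Real}(D)$ if and only if there is a good tree. Unfolding a witness along its continuations gives a tree with property 1. It has property 2 because every item can be rewritten to $\varepsilon$.

Conversely, turn each active node of a good tree into an item. Its body for $r$ is $W_{T_r}$. Its continuation is the $r$-child if $r\in C$, and is empty otherwise. The bodies can be rewritten to $\varepsilon$, so by property 2 the new items can too. The rules are monotone in the $T_r$, so the root is a witness. If the tree is the unfolding of a finite graph, applying this construction to the graph gives a finite plan.

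For each tuple of $K\setminus T^*$, a nondeterministic Büchi automaton with $O(|Q|)$ states can read a branch and guess a derivation of that tuple. It stores the current monitor state. For rule (inf), it first goes from $p$ to $p'$, and then goes from $q$ to $q'$ again and again, visiting an accepting state at each restart. Property 1 says that none of these automata accepts any branch, which is a universal co-Büchi condition. Property 2 needs two further states: one visits all active nodes, and a rejecting one searches for the descendant. So good trees are recognized by an alternating co-Büchi automaton with $O(|K|\,|Q|)$ states.

There are $2^{O(|K||\Sigma|)}$ labels and at most $2^{|A|+|K|}$ pairs $(D,T^*)$. Hence all sets $\mathrm{Real}(D)$, and one finite plan containing witnesses for all their members, can be computed in time $2^{\mathrm{poly}(|K|,|\Sigma|)}$. This is doubly exponential in the input.

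The algorithm answers yes if some $T\in\mathrm{Seq}(\top)$ contains no bad tuple. If a finite or infinite sound deterministic protocol satisfies the specification, such a $T$ exists by Theorem 5.4(a) and Corollary 5.7. If such a $T$ exists, take $W_T$ as the initial agenda. Corollary 5.7 and Theorem 5.4(b) then give a satisfying protocol of doubly exponential size.

For the lower bound we use sequential LTL realizability, which is 2EXPTIME-hard [21]. In each round the system chooses an output $o$ and the environment then chooses an input $i$. We may assume that both alphabets are listed explicitly, since valuations can be spelled out bit by bit with a polynomial increase of the formula $\varphi$. Take a single agent, so that every language is trace-closed. For each $o$, take the template consisting of all pairs $(o,i)$ and a letter *stop*. The specification is
$$\mathbf F\,\mathit{stop}\ \lor\ (\mathbf G\neg\#\land\varphi).$$
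A satisfying protocol cannot terminate without *stop*, so it defines a strategy that realizes $\varphi$. Conversely, a realizable formula has a finite-state strategy [1]. Sending *stop* to $n_f$ everywhere turns this strategy into a sound deterministic protocol that satisfies the specification. ∎

## 6 The Refinement Problem

We return to the termination game of [13]. An *arena* is a negotiation $(N,m_0,m_f,\mathcal X)$ whose atoms are divided into sets $N_1$ and $N_2$, in which Player 1 and Player 2 choose the outcomes. It need not be sound or deterministic. We assume $m_0\ne m_f$. We ask whether Player 1 can repair the arena by copying atoms and fixing her own choices.

Take as letters the pairs $(m,r)$ with $m\neq m_f$ and $r\in R_m$, with parties $P_m$. The templates are the singletons $\{(m,r)\}$ for $m\in N_1$ and the sets $\{m\}\times R_m$ for $m\in N_2$. Each inner atom $n$ of a protocol then *lies over* a unique atom $\lambda(n)$ of the arena. Put $\lambda(n_f)=m_f$.

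**Definition 6.1.** A *refinement* of the arena is a deterministic protocol in which $n_0$ sends every agent to an atom over $m_0$, and each outcome $(m,r)$ sends each party $a$ to an atom over an element of $\mathcal X(m,a,r)$. It is *winning* if it is sound and has no infinite occurrence sequence.

For a deterministic arena, a winning refinement is a winning strategy that the agents execute locally. For a nondeterministic arena, it also prescribes which of its possible atoms each agent attends. If the arena is sound and deterministic and Player 1 wins the termination game, then the attractor strategy of [13] yields a winning refinement, so the two problems coincide in that case.

**Theorem 6.2.** *Deciding whether an arena has a winning refinement is PSPACE-complete. Hardness holds for deterministic arenas.*

*Proof.* Consider pairs $(m,e)$ with $m\ne m_f$ and $e:P_m\to N$. Such a pair acts on positions of agents like a jump: if all parties of $m$ are at $m$, it moves them to $e$.

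Let $\mathrm{Win}$ be the least set of pairs closed under the following rule. Add $(m,e)$ if, for some $r\in R_m$ when $m\in N_1$ and for all $r\in R_m$ when $m\in N_2$, there are:

- positions $y(a)\in\mathcal X(m,a,r)$ for $a\in P_m$;
- a possibly empty sequence $(m_1,e_1)\cdots(m_k,e_k)$ of pairs of $\mathrm{Win}$ that leads from $y$ to $e$, with $P_{m_i}\subsetneq P_m$ for $i<k$ and $P_{m_k}\subseteq P_m$.

Let $e_{\rm out}$ map all agents to $m_f$. We claim that a winning refinement exists if and only if $(m_0,e_{\rm out})\in\mathrm{Win}$.

Given a winning refinement, take the plan constructed in Theorem 5.4(a). The relation "$n'$ appears in some $w(n,r)$" is well-founded, since an infinite chain would give an infinite occurrence sequence. By induction on this relation, (1) shows that $(\lambda(n),\lambda\circ e_n)\in\mathrm{Win}$ for every inner atom $n$. Atoms over $m_0$ have all agents as parties, so by soundness all agents start at the same one. Its exit is $x_{\rm out}$, and so $(m_0,e_{\rm out})\in\mathrm{Win}$.

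Conversely, take the pairs of $\mathrm{Win}$ as items, with the outcomes and sequences that justified their addition. Let $(m_0,e_{\rm out})$ be the initial agenda. Each step replaces an item by items added earlier, so all rewriting sequences are finite. The protocol of Theorem 5.4(b) is therefore sound and has no infinite occurrence sequence.

To see that it is a refinement, we show that for each atom $(m,e)W$ and each $a\in P_m$, the atom $W{\downarrow}a$ lies over $e(a)$. This holds for the initial agenda. Suppose that it holds for $(m,e)W$, and let $w'$ be a suffix of the justifying sequence for an outcome $r$. Then $(w'W){\downarrow}a$ lies over the position of $a$ just before $w'$ is applied. This gives the statement for the successor atoms. Taking the whole sequence for $w'$ shows that $a$ is sent to an atom over $y(a)$. The claim follows.

To decide whether $(m,e)\in\mathrm{Win}$, compute the set of atoms $m'$ with $P_{m'}=P_m$ and $(m',e)\in\mathrm{Win}$, in at most $|N|$ rounds. Each application of the rule is a reachability question on maps $P_m\to N$. An edge that uses a smaller set of parties is checked by a recursive call. A last edge with parties $P_m$ is checked against the set computed so far. By Savitch's algorithm each level of recursion needs polynomial space, and there are at most $|A|$ levels.

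For hardness, let $N_1=N$. A winning refinement then exists exactly when some occurrence sequence ends with $m_f$: given such a sequence, use one atom for each of its steps. This question is PSPACE-hard for deterministic arenas, by the reduction of [13, Theorem 4.3] applied to linearly bounded machines without universal states. ∎

## 7 Conclusions

Sound deterministic negotiations can be synthesized from trace-closed regular specifications over every architecture, and for LTL the complexity is that of sequential synthesis. Dropping soundness or trace closure, or weakening determinism, makes the problem undecidable.

Soundness requires that termination always remains possible. One could ask instead for a deterministic protocol in which every agent can always move again. Our undecidability proof relies on deadlocks, and our decidability proof relies on the final atom, so this case remains open. A second question is whether one can compute, among all satisfying protocols, one of least expected cost.

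## References

1. J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. AMS* 138, 1969.
2. W. Czerwiński, S. Fröschle, S. Lasota. Partially-commutative context-free processes. CONCUR 2009.
3. E. A. Emerson, C. S. Jutla. The complexity of tree automata and logics of programs. *SIAM J. Comput.* 29(1), 1999.
4. J. Esparza, J. Desel. On negotiation as concurrency primitive. CONCUR 2013. arXiv:1307.2145.
5. J. Esparza, J. Desel. On negotiation as concurrency primitive II: Deterministic cyclic negotiations. FoSSaCS 2014. arXiv:1403.4958.
6. J. Esparza, A. Muscholl, I. Walukiewicz. Static analysis of deterministic negotiations. LICS 2017. arXiv:1704.04190.
7. B. Finkbeiner, S. Schewe. Uniform distributed synthesis. LICS 2005.
8. B. Finkbeiner, S. Schewe. Bounded synthesis. *STTT* 15, 2013.
9. P. Gastin, B. Lerman, M. Zeitoun. Distributed games with causal memory are decidable for series-parallel systems. FSTTCS 2004.
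10. B. Genest, H. Gimbert, A. Muscholl, I. Walukiewicz. Asynchronous games over tree architectures. ICALP 2013. arXiv:1204.0077.
11. H. Gimbert. On the control of asynchronous automata. FSTTCS 2017. arXiv:1601.05176.
12. H. Gimbert. Distributed asynchronous games with causal memory are undecidable. *LMCS* 18(3), 2022. arXiv:2110.14768.
13. P. Hoffmann. Negotiation games. GandALF 2015. arXiv:1509.07199. Earlier version with J. Esparza: arXiv:1405.6820.
14. M. Lehaut, A. Muscholl, N. Piterman. From trees to tree-like: Distribution and synthesis for asynchronous automata. arXiv:2601.14078, 2026.
15. P. Madhusudan. Synthesizing reactive programs. CSL 2011.
16. P. Madhusudan, P. S. Thiagarajan. A decidable class of asynchronous distributed controllers. CONCUR 2002.
17. P. Madhusudan, P. S. Thiagarajan, S. Yang. The MSO theory of connectedly communicating processes. FSTTCS 2005.
18. D. E. Muller, P. E. Schupp. Simulating alternating tree automata by nondeterministic automata. *Theoret. Comput. Sci.* 141, 1995.
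19. A. Muscholl, I. Walukiewicz. Active learning for sound negotiations. LICS 2022. arXiv:2110.02783.
20. A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.
21. R. Rosner. *Modular Synthesis of Reactive Systems*. PhD thesis, Weizmann Institute of Science, 1992.
22. M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Inf. Comput.* 115(1), 1994.
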